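# Sharp Penalty Growth for the Diagonal Bregman Proximal Method on Smooth Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bregman proximal method coupled with the quadratic exterior penalty, on convex programs with a bounded feasible set and a Slater point. The kernel is differentiable and strictly convex on $\mathbb R^d$, the steps are bounded above and away from zero, and the subproblems are solved exactly or accurately enough. We determine which nondecreasing penalty sequences $r_n\to\infty$ make the iterates converge on every program with $C^s$ data, $1<s<\infty$. In the plane the exact condition is $\sum r_n^{-s}<\infty$. In dimension $d\ge3$ it is $\sum r_n^{-\min(s,2)}<\infty$, and the exponent stays at $2$ for $C^\infty$ data. For $C^3$ data with independent active gradients and growth of order $q\ge2$, the exponent $2+2/q$ suffices. It is optimal for $q=2$, $d\ge3$, and for $q$ a multiple of $4$, $d\ge5$. In each optimal case, when the series diverges, a single program defeats every kernel and every starting point.

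## 1. Introduction

Given convex functions $f_0,\dots,f_m$ on $\mathbb R^d$, consider the program
$$(P):\ \min\{f_0(x):x\in C\},\qquad C=\{x:f_i(x)\le0,\ i=1,\dots,m\}.$$
The quadratic exterior penalty approximates $(P)$ by the functions
$$f^n=f_0+r_n\Phi,\qquad \Phi=\sum_{i=1}^m(f_i^+)^2,$$
where $a^\pm=\max(\pm a,0)$ and $r_n\to\infty$. The diagonal Bregman proximal method takes one proximal step on each of them:
$$x^n\in\varepsilon_n\text{-Argmin}\,\{f^n+\lambda_n^{-1}D_h(\cdot,x^{n-1})\},\tag{1}$$
where $D_h(x,x')=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle$.

The Euclidean method was studied in [1, 2]. Kabbadj [3, Theorem 3] treats Bregman kernels. Assuming a Slater point, a coercive constraint, $\sum\varepsilon_n<\infty$ and
$$\sum_n 1/r_n<\infty,\tag{2}$$
he concludes that the cluster points are solutions. For the Euclidean kernel, convergence of the whole sequence follows from the summability condition of [4], which for a quadratic penalty and constant steps is again (2). See [5] for continuous time. Slower growth has been treated for linear programs with the exponential penalty [6], and for general penalty schemes under additional structural hypotheses [7].

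We ask how far (2) can be weakened for smooth data if the whole sequence is to converge. The answer, Theorem 1, is a necessary and sufficient condition $\sum r_n^{-\kappa}<\infty$, where $\kappa$ depends on smoothness, dimension and growth. Under hypotheses $H_1$–$H_3$ below, it has the following consequences for $r_n=n^\gamma$.

(i) For $C^2$ data, every $\gamma>1/2$ gives convergence. The value $\gamma=1/2$ fails on a $C^\infty$ program in $\mathbb R^3$.

(ii) For $C^3$ data with independent active gradients and quadratic growth, every $\gamma>1/3$ gives convergence. The value $\gamma=1/3$ fails on such a program in $\mathbb R^3$ with $C^\infty$ data.

(iii) In the plane, the threshold for $C^s$ data is $\gamma=1/s$, and every $\gamma>0$ works for $C^\infty$ data.

To our knowledge these thresholds are new for the Euclidean kernel as well.

Several ideas in the proofs come from earlier work. Comparing a trajectory with a curve of approximate minimizers of finite length is due to Baillon and Cominetti [8]. Expansions of penalty paths are classical [9], and the selection of a solution by a slowly vanishing term appears in [10, 11]. Smooth convex functions with oscillating central paths were built in [12, 13]. Our examples use the same zigzag idea, with the strength of the oscillation matched to an arbitrary divergent series.

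## 2. Preliminary

We assume the following throughout.

$H_1$: The functions $f_i$ are convex and differentiable on $\mathbb R^d$, the set $C$ is bounded, and some point satisfies all constraints strictly.

$H_2$: The kernel $h:\mathbb R^d\to\mathbb R$ is differentiable and strictly convex, $0<\underline\lambda\le\lambda_n\le\overline\lambda$, and $r_n>0$ is nondecreasing and tends to $\infty$.

$H_3$: Either $\varepsilon_n=0$ for all $n$, or $\nabla h$ is locally Lipschitz and $\sum\sqrt{\varepsilon_n}<\infty$.

A *run* is a sequence satisfying (1) under these hypotheses. The error condition is stronger than in [3], because summable errors alone cannot give convergence. Indeed, for $f_0=0$, $h=\frac12\|\cdot\|^2$ and $\lambda_n=1$, any feasible sequence with $\|x^n-x^{n-1}\|^2\le2\varepsilon_n$ satisfies (1).

Let $X$ be the solution set, $f^*$ the optimal value, and $I(u)=\{i\ge1:f_i(u)=0\}$. For noninteger $s$, the class $C^s$ consists of the functions whose derivatives of order $\lfloor s\rfloor$ are locally Hölder with exponent $s-\lfloor s\rfloor$. The letter $K$ denotes constants that may change from line to line.

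**Definition 1.** We name three conditions.

$(LI)$: For every $u\in X$, the gradients $\nabla f_i(u)$, $i\in I(u)$, are linearly independent.

$(G_q)$: There is $c>0$ such that $f_0(x)\ge f^*+c\,\operatorname{dist}(x,X)^q$ on $C$.

$(\Sigma_\kappa)$: $\sum r_n^{-\kappa}<\infty$. For $\kappa=\infty$, this means that the series converges for some finite exponent.

**Theorem 1.** *Let $1<s\le\infty$. Fix a row of the table and a dimension allowed in that row.*

| | Class of programs satisfying $H_1$ | Dimension | $\kappa$ |
|---|---|---|---|
| (a) | $C^s$ data | $d=2$ | $s$ |
| (b) | $C^s$ data | $d\ge3$ | $\min(s,2)$ |
| (c) | $C^s$ data, $(LI)$, $(G_2)$, $\dim X\le1$ | $d\ge2$ | $s$ |
| (d) | $C^s$ data with $s\ge3$, $(LI)$, $(G_2)$ | $d\ge3$ | $3$ |
| (e) | $C^s$ data with $s\ge3$, $(LI)$, $(G_q)$ for a fixed $q\in\{4,8,12,\dots\}$ | $d\ge5$ | $2+2/q$ |

*If $(\Sigma_\kappa)$ holds, every run on every program of the class converges to a solution. If $(\Sigma_\kappa)$ fails, the class contains a program on which no run converges. This program does not depend on $h$, $(\lambda_n)$, $(\varepsilon_n)$ or $x^0$.*

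Sufficiency is proved in Section 4 and necessity in Section 5. We first describe the penalized functions. Put
$$\delta_n=\frac1{2r_n},\qquad F(x,\delta)=f_0(x)+\frac{\Phi(x)}{2\delta},$$
so that $f^n=F(\cdot,\delta_n)$. By Slater's condition the set of Lagrange multipliers is nonempty. Let $p$ be its element of least norm, and let
$$L=f_0+\sum_ip_if_i-f^*.$$
Then $L\ge0$. On $X$ we have $L=0$, $\nabla L=0$ and $p_if_i=0$. Completing the square gives
$$G(x,\delta):=F(x,\delta)-f^*+\frac\delta2\|p\|^2=L(x)+\frac1{2\delta}\sum_i\big(f_i^+(x)-\delta p_i\big)^2+\sum_ip_if_i^-(x).\tag{3}$$
All terms on the right are nonnegative.

The convex function $\Phi$ has a nonempty bounded zero set, so all its sublevel sets are bounded. By (3), the same holds for $F(\cdot,\delta)$. Since $(f_i^+-\delta p_i)^2\le2\delta G$ and $f_0\le f^*+G$, compactness also gives
$$\delta\to0\ \text{ and }\ G(x,\delta)\to0\quad\Longrightarrow\quad\operatorname{dist}(x,X)\to0.\tag{4}$$

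If a function $\theta\ge0$ on $\mathbb R^d$ has a locally Lipschitz gradient, then
$$\|\nabla\theta\|^2\le K\theta\quad\text{on each bounded set.}\tag{5}$$
To see this, let $M$ bound $\|\nabla\theta\|$ and the Lipschitz constant of $\nabla\theta$ on the unit neighborhood of the set. Then $0\le\theta(x-\nabla\theta(x)/M)\le\theta(x)-\|\nabla\theta(x)\|^2/(2M)$.

**Proposition 1.** *For every $u\in X$ there is a vector $v$ such that*
$$\langle\nabla f_i(u),v\rangle^+=p_i\qquad(i\in I(u)).\tag{6}$$
*If the data are $C^\sigma$ with $1<\sigma\le2$, every such $v$ satisfies $G(u+\delta v,\delta)=O(\delta^\sigma)$.*

*Proof.* The vector $(p_i)_{i\in I(u)}$ minimizes $\frac12\|p'\|^2$ under the linear constraints $p'\ge0$ and $\nabla f_0(u)+\sum p_i'\nabla f_i(u)=0$. The optimality conditions provide $v$ with $\langle\nabla f_i(u),v\rangle\le p_i$, with equality when $p_i>0$. This is (6).

At $u+\delta v$, Taylor's formula gives $L=O(\delta^\sigma)$ and $f_i^+-\delta p_i=O(\delta^\sigma)$. For small $\delta$ we also have $p_if_i^-=0$ there. Since $2\sigma-1\ge\sigma$, the estimate follows from (3). □

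**Proposition 2.** *Suppose that the data are $C^2$ and that $(LI)$ and $(G_q)$ hold, with $q\ge2$. Fix $K_0>0$. If $\delta$ is small enough and $G(x,\delta)\le K_0\delta^2$, then $f_i(x)>0$ whenever $p_i>0$, and*
$$\operatorname{dist}(x,X)\le K\delta^{2/q}.$$

*Proof.* By (3), $L(x)=O(\delta^2)$ and $f_i^+(x)=\delta p_i+O(\delta^{3/2})$. This gives the first assertion.

Near each $u\in X$, the functions $f_i$, $i\in I(u)$, are part of a bi-Lipschitz chart onto a cube centered at $0$. We take the chart small enough that the other constraints are negative on it. Finitely many such charts cover $X$, and by (4) the point $x$ lies in one of them.

In that chart, replace each positive coordinate $f_i(x)$ by $0$. We obtain $x'\in C$ with $\|x'-x\|=O(\delta)$ and $p_if_i(x')=0$ for all $i$. By Taylor's formula and (5),
$$f_0(x')-f^*=L(x')\le2L(x)+K\|x'-x\|^2=O(\delta^2).$$
Now $(G_q)$ gives $\operatorname{dist}(x',X)=O(\delta^{2/q})$, and the same bound follows for $x$. □

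## 3. Analysis of the Diagonal Method

Fix a run, and let $\bar x^n$ be the exact minimizer of the $n$th subproblem in (1). On bounded sets, $D_h(x,x')\to0$ implies $x-x'\to0$, by continuity and strict convexity.

**Lemma 1.**

(i) *The sequences $(x^n)$ and $(\bar x^n)$ are bounded, and $x^n-\bar x^n\to0$.*

(ii) *There is a summable sequence $e_n\ge0$ with the following property. For each bounded set there is $K$ such that, for $u,u'$ in that set and $n\ge2$,*
$$D_h(u,\bar x^n)+D_h(\bar x^n,\bar x^{n-1})+\lambda_n[f^n(\bar x^n)-f^n(u)]\le D_h(u',\bar x^{n-1})+K(\|u-u'\|+e_n).\tag{7}$$

(iii) *We have $\operatorname{dist}(\bar x^n,X)\to0$ and $\bar x^n-\bar x^{n-1}\to0$.*

*Proof.* (i) We adapt the argument of [3, Theorem 3]. By (3), there is a constant $R$ with $f_0+\frac{r_1}2\Phi\ge R$. Put
$$\Psi_n=\frac{f^n-R}{r_n-r_1/2}=\frac{f_0+\frac{r_1}2\Phi-R}{r_n-r_1/2}+\Phi.$$
Then $\Phi\le\Psi_{n+1}\le\Psi_n$. Comparison with $x^{n-1}$ in (1) shows that $\Psi_n(x^n)$ and $\Psi_n(\bar x^n)$ are at most $\Psi_n(x^{n-1})+2\varepsilon_n/r_1$. Hence $\Phi$ is bounded along both sequences, so both are bounded.

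The optimality condition
$$\lambda_n\nabla f^n(\bar x^n)=\nabla h(x^{n-1})-\nabla h(\bar x^n)$$
and the convexity of $f^n$ give $D_h(x^n,\bar x^n)\le\lambda_n\varepsilon_n$. Thus $x^n-\bar x^n\to0$.

(ii) Put $e_n=\|\nabla h(x^{n-1})-\nabla h(\bar x^{n-1})\|$. In the exact case $e_n=0$. Otherwise, (5) applied to $D_h(\cdot,\bar x^{n-1})$ gives $e_n\le K\sqrt{\varepsilon_{n-1}}$, uniformly in $n$. By convexity,
$$\lambda_n[f^n(\bar x^n)-f^n(u)]\le\langle\nabla h(\bar x^{n-1})-\nabla h(\bar x^n),\bar x^n-u\rangle+Ke_n.$$
By the three-point identity [14], the inner product equals
$$D_h(u,\bar x^{n-1})-D_h(u,\bar x^n)-D_h(\bar x^n,\bar x^{n-1}).$$
The functions $D_h(\cdot,\bar x^{n-1})$ are uniformly Lipschitz on bounded sets, so (7) follows.

(iii) Put $\Delta_n=\min_{u\in X}D_h(u,\bar x^n)$. From (7),
$$\Delta_n+D_h(\bar x^n,\bar x^{n-1})+\lambda_n[f^n(\bar x^n)-f^*]\le\Delta_{n-1}+Ke_n.\tag{8}$$
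Fix $\eta>0$. There is $\gamma>0$ such that, for large $n$, the inequality $\Delta_n\ge\eta$ implies $f^n(\bar x^n)\ge f^*+\gamma$. Otherwise (4) would fail along a subsequence.

For large $n$ we therefore have $\Delta_n\le\max\{\eta,\Delta_{n-1}-\underline\lambda\gamma/2\}$, and so $\limsup\Delta_n\le\eta$. Hence $\Delta_n\to0$. Since $f^n-f^*\ge-\delta_n\|p\|^2/2$, (8) also gives $D_h(\bar x^n,\bar x^{n-1})\to0$. □

The next lemma is a discrete Bregman form of the principle in [8].

**Lemma 2.** *Let $u_n\to u$ with $\sum\|u_n-u_{n-1}\|<\infty$. Suppose that, for large $n$,*
$$f^n(\bar x^n)-f^n(u_n)\ge\alpha_n-\beta_n,$$
*where $\alpha_n,\beta_n\ge0$ and $\sum\beta_n<\infty$. Then $\sum\alpha_n<\infty$. If moreover $u$ is a cluster point of the run, then $x^n\to u$.*

*Proof.* Apply (7) to the pair $(u_n,u_{n-1})$. The nonnegative sequence $a_n=D_h(u_n,\bar x^n)$ satisfies $a_n+\underline\lambda\alpha_n\le a_{n-1}+\beta_n'$ with $\sum\beta_n'<\infty$. Thus $(a_n)$ converges and $\sum\alpha_n<\infty$. If $u$ is a cluster point, the limit of $(a_n)$ is $0$, so $x^n\to u$. □

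The same inequality gives a test for nonconvergence. A *block* is a finite set of consecutive integers, and $t(x)$ denotes the first coordinate of $x$.

**Lemma 3.** *Let $B_1<B_2<\cdots$ be blocks and let $U$ be a neighborhood of $X$. For $n\in\bigcup B_j$, let $\gamma_n>0$ and let $u_n$ be points in a fixed bounded set. Suppose that:*

(i) *each coordinate of $u_n$ is monotone on each block;*

(ii) *$\sum_{n\in B_j}\gamma_n\to\infty$;*

(iii) *for large $j$, all $n\in B_j$ and all $x\in U$ with $(-1)^jt(x)\le\frac12$, we have $f^n(x)\ge f^n(u_n)+\gamma_n$.*

*Then no run converges.*

*Proof.* Sum (7) over $B_j$, using the pair $(u_n,u_n)$ at the first index and $(u_n,u_{n-1})$ afterwards. By (i),
$$\sum_{n\in B_j}\lambda_n[f^n(\bar x^n)-f^n(u_n)]\le K,$$
with $K$ independent of $j$. By Lemma 1, $\bar x^n\in U$ for large $n$. By (ii) and (iii), every block with $j$ large must then contain an $n$ with $(-1)^jt(\bar x^n)>\frac12$. □

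## 4. Exterior Penalty with Smooth Data

**Theorem 2.** *If the data are $C^s$, $s>1$, and $(\Sigma_{\min(s,2)})$ holds, then every run converges to a solution. If $p=0$, the same conclusion holds without any growth condition on $(r_n)$.*

*Proof.* Let $u$ be a cluster point. By Lemma 1, $u\in X$. Take $v$ from Proposition 1 and put $u_n=u+\delta_nv$. Since $G\ge0$,
$$f^n(\bar x^n)-f^n(u_n)\ge-G(u_n,\delta_n)\ge-K\delta_n^{\min(s,2)}.$$
Lemma 2 applies because $(\delta_n)$ is monotone. If $p=0$, then $G(u,\delta)=0$ and we take $u_n=u$. □

To use more than two derivatives, we need two facts about semialgebraic sets [15, Chapters 3 and 6]. A semialgebraic family of nonempty sets has a semialgebraic selection. A real semialgebraic function of $\delta>0$ is monotone and has constant sign, possibly zero, near $\delta=0$. We apply these facts only to Taylor polynomials.

**Theorem 3.** *Let the data be $C^s$, $1<s<\infty$, and let $(\Sigma_s)$ hold. Suppose either that $d=2$, or that $(LI)$ and $(G_2)$ hold and $\dim X\le1$. Then every run converges to a solution.*

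*Proof.* By Theorem 2 we may assume that $s>2$ and $p\ne0$. Choose $i$ with $p_i>0$. The function $f_i$ vanishes on $X$ and is negative somewhere, so $X$ has empty interior. Thus $\dim X\le1$ in both cases. If $X$ is a point, Lemma 1 gives the result. Suppose then that $X$ is a segment with unit direction $e$.

*Step 1: location of the transversal minimizers.* Let $u$ be in the relative interior of $X$, and put $Z_u=u+e^\perp$. The gradients of the constraints active at $u$ are orthogonal to $e$. We claim that every minimizer $x_\delta$ of $F(\cdot,\delta)$ on $Z_u$ satisfies
$$\|x_\delta-u\|\le K_u\delta\quad\text{for small }\delta.\tag{9}$$

Suppose that $d=2$. We have $G(x_\delta,\delta)\le G(u,\delta)=\delta\|p\|^2/2$. By (4), $x_\delta\to u$, and by (3), $|f_i(x_\delta)|=O(\delta)$. Slater's condition gives $\nabla f_i(u)\ne0$, so $f_i$ has a nonzero derivative at $u$ along the line $Z_u$. This proves (9).

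In the other case, the vector $v$ in (6) can be replaced by its projection on $e^\perp$. Proposition 1 then gives $G(x_\delta,\delta)=O(\delta^2)$. Since $\|x_\delta-u\|=\operatorname{dist}(x_\delta,X)$, Proposition 2 proves (9).

*Step 2: a semialgebraic model.* Choose polynomials $T_k$ with $f_k(u+w)=T_k(w)+O(\|w\|^s)$ for $k=0,\dots,m$, and put
$$\widehat F(w,\delta)=T_0(w)+\frac1{2\delta}\sum_{k=1}^m\big(T_k(w)^+\big)^2.$$
For $\|w\|\le K_u\delta$ and $k\ge1$, both $f_k^+(u+w)$ and $T_k(w)^+$ are $O(\delta)$. On this ball we therefore have $F(u+w,\delta)-\widehat F(w,\delta)=O(\delta^s)$.

Let $m_u(\delta)$ be the minimum of $\widehat F(\cdot,\delta)$ over $\{w\perp e:\|w\|\le K_u\delta\}$, and let $w_u(\delta)$ be a semialgebraic selection of minimizers. The function $m_u$ is semialgebraic. By (9),
$$\min_{Z_u}F(\cdot,\delta)=m_u(\delta)+O(\delta^s),\qquad F(u+w_u(\delta),\delta)=m_u(\delta)+O(\delta^s).\tag{10}$$
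The coordinates of $w_u$ are monotone near $0$ and tend to $0$. Hence $\sum\|w_u(\delta_n)-w_u(\delta_{n-1})\|<\infty$.

*Step 3: repeated crossings are impossible.* Suppose that the run does not converge. By Lemma 1(iii), its cluster points form a nondegenerate segment $J\subset X$. Take two distinct points $a,b$ in the relative interior of $J$. After exchanging them if necessary, we have $m_a\le m_b$ near $0$. Orient $e$ so that $\tau=\langle e,\cdot\rangle$ satisfies $\tau(a)<\tau(b)$.

The function $\mu_\delta(\xi)=\min\{F(x,\delta):\tau(x)=\xi\}$ is convex. By (10), $\mu_\delta(\tau(b))-\mu_\delta(\tau(a))\ge-K\delta^s$. Convexity then gives
$$\mu_\delta(\xi)\ge\mu_\delta(\tau(b))-K\delta^s$$
for $\xi\ge\tau(b)$ in a bounded range. With $u_n=b+w_b(\delta_n)$, it follows for large $n$ that
$$\tau(\bar x^n)\ge\tau(b)\quad\Longrightarrow\quad f^n(\bar x^n)-f^n(u_n)\ge-K\delta_n^s.\tag{11}$$

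Choose $c\in J$ with $\tau(c)>\tau(b)$, and indices $N_j\to\infty$ with $\bar x^{N_j}\to c$. Let $M_j$ be the last index before $N_j$ with $\tau(\bar x^{M_j})<\tau(b)$. Since $a$ is a cluster point, $M_j$ exists for large $j$ and tends to $\infty$. Lemma 1(iii) gives $\bar x^{M_j}\to b$.

Sum (7) for the pairs $(u_n,u_{n-1})$ over $M_j<n\le N_j$, and use (11). The errors are bounded by tails of convergent series, so
$$D_h(u_{N_j},\bar x^{N_j})\le D_h(u_{M_j},\bar x^{M_j})+o(1).$$
In the limit, $D_h(b,c)\le0$. This contradicts $b\ne c$. □

For solution sets of any dimension, we use the term of order $\delta^2$ in the expansion of $G$.

**Theorem 4.** *Let the data be $C^3$, and let $(LI)$ and $(G_q)$ hold for a real number $q\ge2$. If $(\Sigma_{2+2/q})$ holds, then every run converges to a solution.*

*Proof.* Put $\kappa=2+2/q$, so that $\kappa\le3$. By Theorem 2 we may assume that $\sum\delta_n^2=\infty$.

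*Step 1: the second-order coefficient.* Fix $u^\circ$ in the relative interior of $X$. Put $I_0=I(u^\circ)$ and $I_+=\{i:p_i>0\}\subset I_0$. For $i\in I_0$, convexity shows that $f_i$ vanishes on $X$. Its tangent plane at $u^\circ$ then supports it at every point of $X$, so $\nabla f_i$ has a constant value $a_i$ on $X$. Define
$$V=\{v:\langle a_i,v\rangle=p_i\ (i\in I_+),\ \ \langle a_i,v\rangle\le0\ (i\in I_0\setminus I_+)\}.$$
This polyhedron is nonempty by Proposition 1. For $u\in X$, put
$$H(u)=\nabla^2L(u),\qquad g(u)=\inf_{v\in V}\tfrac12\langle H(u)v,v\rangle.$$

The matrices $H(u)$, $u\in X$, all have the same null space $N$. Indeed, suppose that $H(u)v=0$, and let $u'\in X$ and $0<\theta\le1$. As $\tau\to0$,
$$0\le L(\theta u+(1-\theta)u'+\theta\tau v)\le\theta L(u+\tau v)=o(\tau^2).$$
So $H(\theta u+(1-\theta)u')v=0$, and letting $\theta\to0$ gives $H(u')v=0$.

By compactness, $H(u)$ is uniformly positive definite on $N^\perp$. The projection of $V$ on $N^\perp$ is a polyhedron. Hence the infimum $g(u)$ is attained, and the component of a minimizer in $N^\perp$ is bounded uniformly in $u$.

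By Hoffman's bound [16], a solvable system of linear equations and inequalities with a fixed matrix has a solution whose norm is at most a constant times that of the right-hand side. We can therefore choose minimizers $v(u)$ that are bounded uniformly in $u$. In particular, $g$ is continuous.

The optimality conditions for $v(u)$ read
$$H(u)v(u)=-\sum_{i\in I_0}\nu_ia_i,\qquad \nu_i\ge0\ \text{ and }\ \nu_i\langle a_i,v(u)\rangle=0\quad(i\in I_0\setminus I_+).\tag{12}$$
By $(LI)$, the coefficients $\nu_i$ are also uniformly bounded.

*Step 2: an upper estimate.* Fix $u\in X$ and put $v'=v(u)+M(u^\circ-u)$. The vector $u^\circ-u$ lies in $N$ and is orthogonal to every $a_i$. For $i\in I(u)\setminus I_0$ we have $\langle\nabla f_i(u),u^\circ-u\rangle\le f_i(u^\circ)<0$. Hence $v'$ satisfies (6) when $M$ is large. Taylor's formula in (3) gives
$$G(u+\delta v',\delta)=\delta^2g(u)+O(\delta^3).\tag{13}$$

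*Step 3: a lower estimate.* Let $\pi$ be the Euclidean projection on $X$. We claim that, for small $\delta$ and all $x$,
$$G(x,\delta)\ge\delta^2g(\pi(x))-K\delta^\kappa.\tag{14}$$
We may assume that $G(x,\delta)\le(1+\max g)\delta^2$. Put
$$u=\pi(x),\qquad v=v(u),\qquad\omega=x-u-\delta v,\qquad\eta=\Big(\sum_i(f_i^+(x)-\delta p_i)^2\Big)^{1/2}.$$
Proposition 2 gives $\|\omega\|\le K\delta^{2/q}$. By convexity and Taylor's formula,
$$L(x)\ge L(u+\delta v)+\langle\nabla L(u+\delta v),\omega\rangle\ge\delta^2g(u)+\delta\langle H(u)v,\omega\rangle-K\delta^\kappa.\tag{15}$$

Let $R_i=f_i(x)-f_i(u)-\langle\nabla f_i(u),x-u\rangle\ge0$. Then $R_0+\sum p_iR_i=L(x)=O(\delta^2)$, so $R_i=O(\delta^2)$ for $i\in I_+$. For these indices $f_i(x)>0$, and therefore
$$|\langle a_i,\omega\rangle|=|f_i(x)-\delta p_i-R_i|\le\eta+K\delta^2.$$
For $i\in I_0\setminus I_+$, (12) gives
$$\nu_i\langle a_i,\omega\rangle=\nu_i\langle a_i,x-u\rangle\le\nu_if_i^+(x)\le K\eta.$$
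Thus $\langle H(u)v,\omega\rangle\ge-K(\eta+\delta^2)$. From (3) and (15),
$$G(x,\delta)\ge\delta^2g(u)+\frac{\eta^2}{2\delta}-K\delta\eta-K\delta^\kappa.$$
Since $\eta^2/(2\delta)-K\delta\eta\ge-K^2\delta^3/2$, this proves (14).

*Step 4: convergence.* Let $u$ be any minimizer of $g$ on $X$, and put $u_n=u+\delta_nv'$. By (13) and (14), Lemma 2 applies with
$$\alpha_n=\delta_n^2\,[g(\pi(\bar x^n))-\min g],\qquad\beta_n=K\delta_n^\kappa.$$
So $\sum\alpha_n<\infty$. Since $\sum\delta_n^2=\infty$, some cluster point of the run minimizes $g$. Applying Lemma 2 with this cluster point as $u$ completes the proof. □

## 5. Examples

In each example the constraints include the affine inequalities defining a box $Q$. The first two coordinates are $t$ and $y$, and one of the constraint functions is $f_1=y$. The objective is $f_0=-y+L$, with $L\ge0$ near $Q$. Put
$$\Gamma(y,\delta)=-y+\frac{(y^+)^2}{2\delta}+\frac\delta2=\frac{(y^+-\delta)^2}{2\delta}+y^-.$$
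Then $F+\delta/2$ is the sum of $L$, $\Gamma$, and the nonnegative penalties of the other constraints.

Fix a convex function $\psi\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $\psi'=1$ on $[1,\infty)$. Then $0\le\psi(a)\le a^+$, and each derivative of $\psi$ is bounded. The following standard extension argument lets us define the data near $Q$ only.

**Lemma 4.** *Let $f$ be convex and $C^s$, $s>1$, on an open convex set $U\supset Q$. Then some convex $C^s$ function on $\mathbb R^d$ is bounded below and equals $f$ near $Q$.*

*Proof.* Write $Q=\{\ell_k\le0,\ 1\le k\le2d\}$ with $\ell_k$ affine, and put $\Theta=\sum e^{N\ell_k}-2d-1$. This function is negative on $Q$ and has a positive definite Hessian. For large $N$, the set $\{\Theta\le2\}$ is a compact subset of $U$.

Let $\chi\ge0$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The distributional Hessian of $\chi(\Theta)f$ is $\chi(\Theta)\nabla^2f\succeq0$ plus a bounded term supported in $\{1\le\Theta\le2\}$. On that set, the convex function $\psi(\Theta)$ has a uniformly positive definite Hessian. Hence $\chi(\Theta)f+M\psi(\Theta)$ has the required properties for large $M$. □

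**Example 1 (the plane).** *Let $1<s\le\infty$ and suppose that $(\Sigma_s)$ fails. There is a planar program with $C^s$ data, satisfying $H_1$, $(LI)$ and $(G_2)$, whose solution set is a segment and on which no run converges.*

*Proof.* Put $\sigma=\min(s,2)$. Let $s_j=s$ if $s<\infty$, and $s_j=j+1$ otherwise. Since $\sum_n\delta_n^{s_j}=\infty$ for each $j$, we can choose blocks $B_1<B_2<\cdots$ such that
$$\sum_{n\in B_j}\gamma_n\ge j,\qquad\text{where }\gamma_n=\frac{(\delta_n/2)^{s_j}}{4j}\ \text{ for }n\in B_j.$$
We also require the intervals $J_j=[\frac14\min_{B_j}\delta_n,\ 4\max_{B_j}\delta_n]$ to be disjoint subsets of $(0,\frac12)$.

Choose smooth functions $0\le\chi_j\le1$, supported in $J_j$ and equal to $1$ on $[\frac12\min_{B_j}\delta_n,\ 2\max_{B_j}\delta_n]$. Using fixed cutoff profiles in the variable $\log y$, we obtain $|\chi_j^{(k)}(y)|\le K_ky^{-k}$ uniformly in $j$. Put
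$$A_j(y)=\frac{y^{s_j}\chi_j(y)^2}{j},\qquad L(t,y)=M|y|^\sigma+\sum_jA_j(y)\big(t-(-1)^j\big)^2,$$
with $A_j=0$ outside $J_j$. The feasible set is $Q=[-1,1]\times[-1,0]$.

*Smoothness.* We have $|A_j^{(k)}(y)|\le K_ks_j^k\,y^{s_j-k}/j$. If $s$ is an integer or $s=\infty$, all derivatives of the sum of order at most $s$ therefore tend to $0$ as $y\to0$. If $s$ is not an integer, the bounds for $k\le\lfloor s\rfloor+1$ give the required Hölder continuity. Thus $L\in C^s$.

*Convexity.* On $J_j$ we have
$$(A_j')^2\le Ky^{\sigma-2}A_j,\qquad|A_j''|\le Ky^{\sigma-2},$$
with $K$ independent of $j$. For $|t|<2$ and $y\in J_j$, it follows that
$$L_{tt}=2A_j,\qquad L_{ty}^2\le36Ky^{\sigma-2}A_j,\qquad L_{yy}\ge\big(M\sigma(\sigma-1)-9K\big)y^{\sigma-2}.$$
For large $M$, the Hessian is therefore positive semidefinite wherever $|t|<2$ and $y\ne0$. Since $L$ is $C^1$, it is convex on the strip $|t|<2$. We extend $f_0=-y+L$ by Lemma 4.

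On $Q$ we have $f_0\ge|y|$, and $f_0=0$ when $y=0$. Hence $X=[-1,1]\times\{0\}$, and $H_1$, $(LI)$ and $(G_2)$ hold.

*Nonconvergence.* Let $c(\delta)$ be the minimum over $y$ of $M|y|^\sigma+\Gamma(y,\delta)$. Then $c(\delta)\le M\delta^\sigma$. The minimizer $y(\delta)\in(0,\delta)$ solves $M\sigma y^{\sigma-1}+y/\delta=1$, so it increases with $\delta$. For $n\in B_j$, put $u_n=((-1)^j,y(\delta_n))$. For large $n$ we have $f^n(u_n)+\delta_n/2=c(\delta_n)$.

Let $x=(t,y)$ be near $Q$, with $(-1)^jt\le\frac12$. If $y\in[\delta_n/2,2\delta_n]$, then
$$f^n(x)+\delta_n/2\ge c(\delta_n)+A_j(y)/4\ge c(\delta_n)+\gamma_n.$$
Otherwise $\Gamma(y,\delta_n)\ge\delta_n/8$, which exceeds $c(\delta_n)+\gamma_n$ for large $n$. Lemma 3 applies. □

In the next example, the constraint violation produces a force of order $\delta^\kappa$ in a third coordinate $z$. This force presses the iterates against a sequence of tilted walls. As the force weakens, a weaker wall with the opposite tilt takes over, and the iterates slide back.

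**Example 2 (higher dimension).** *In each case below, suppose that $(\Sigma_\kappa)$ fails. Then there is a program with $C^\infty$ data, satisfying $H_1$, $(LI)$ and the stated properties, on which no run converges.*

(I) *$\kappa=2$, $d=3$, and $X$ is a segment.*

(II) *$\kappa=3$, $d=3$, and $(G_1)$ holds, hence also $(G_2)$.*

(III) *$\kappa=2+2/q$ with $q\in\{4,8,\dots\}$, $d=5$, and $(G_q)$ holds.*

*Proof. Step 1: the programs.* The walls are given by
$$\varphi(t,z)=\sum_{j\ge1}c_j\,\psi\big(10^jz-2-(-1)^jt\big),\qquad0<c_j\le10^{-j^2-1}.$$
For any such coefficients, $\varphi$ is convex and $C^\infty$. It satisfies $0\le\varphi<\frac12$ when $|t|<2$ and $z<2$.

Let $Q$ be the box $|t|\le1$, $-\beta\le y\le0$, $0\le z\le1$. Let $U$ be the open box $|t|<2$, $|y|<2\beta$, $-\frac12<z<2$. In case III there are two further variables $a$ and $w$, with $|a|,|w|\le\frac12$ on $Q$ and $|a|,|w|<\frac34$ on $U$. Define $f_0=-y+L_0+W$ on $U$ as follows.

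| Case | $L_0$ | $W$ |
|---|---|---|
| I | $y^2/(1+z)$ | $\varphi$ |
| II | $2y^2-y^3z+3y^4z^2$ | $y^2\varphi/(1-\varphi)$ |
| III | $y^2+(a-y)^2+y^2/(1+w)$ | $y^2\varphi/(1-\varphi)$ |

In case III, put $l=q/2$, an even integer, and add the constraint
$$\frac{w^l}{(1+z)^{l-1}}-a\le0.\tag{16}$$

These data are convex on $U$. The quotient of $y^2$ by a positive concave function is convex, which covers $y^2/(1+z)$, $y^2/(1+w)$ and, in cases II and III, $y^2+W=y^2/(1-\varphi)$. The first term of (16) is a perspective of $w^l$. The remaining function $y^2-y^3z+3y^4z^2$ has second derivative $2+O(y)$ in $y$ and Hessian determinant $y^4(3+O(y))$ in $(y,z)$. We fix $\beta$ small enough that this function is convex and nonnegative on $U$. Once the $c_j$ are chosen, we extend the data by Lemma 4.

The optimal value is $0$ in all cases, and the solution sets are as follows.

- In case I, $X=[-1,1]\times\{0\}\times\{0\}$, since on $Q$ we have $\varphi>0$ exactly when $z>0$.
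- In case II, $X=Q\cap\{y=0\}$, and $f_0\ge|y|$ on $Q$. This is $(G_1)$.
- In case III, $X=Q\cap\{y=a=w=0\}$. Feasible points satisfy $a\ge2^{1-l}w^l$ and $f_0\ge|y|+a^2$. This gives $(G_q)$.

Slater's condition holds. At a solution, the active gradients are distinct coordinate vectors up to sign, so $(LI)$ holds.

*Step 2: the force.* On $U$, put $E=F+\delta/2-W$, computed from the formulas above. This function does not depend on the coefficients $c_j$. Define $c(\delta)$ and $b(z)$ by the next table. For $t=\pm1$ and $z\in[0,1]$, the last column gives the remaining coordinates of a reference point $u(t,z,\delta)$.

| Case | $c(\delta)$ | $b(z)$ | Reference point |
|---|---|---|---|
| I | $0$ | $-1/(1+z)$ | $y=\delta$ |
| II | $2\delta^2/(1+4\delta)$ | $z$ | $y=\delta/(1+4\delta)$ |
| III | $2\delta^2$ | $(1+z)^{1-1/l}$ | $y=a=\delta,\ \ w=\delta^{1/l}b(z)$ |

In each case, $b$ is bounded and $b'\ge\frac19$ on $(-\frac12,2)$. For small $\delta$, the reference point violates only the constraint $y\le0$. Substitution gives, uniformly in $z$,
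$$E(u(t,z,\delta),\delta)=c(\delta)-\delta^\kappa b(z)+o(\delta^\kappa)\le3\delta^2.\tag{17}$$

We claim that, uniformly over the points $x\in U$ with $E(x,\delta)\le5\delta^2$,
$$y=\delta+O(\delta^{3/2})\qquad\text{and}\qquad E(x,\delta)\ge c(\delta)-\delta^\kappa b(z)-o(\delta^\kappa).\tag{18}$$
The first assertion follows from $\Gamma\le E$. For the second, we use
$$\min_y\{Ay^2+\Gamma(y,\delta)\}=\frac{A\delta^2}{1+2A\delta}\qquad(A\ge0).$$
In case I, take $A=1/(1+z)$. In case II, take $A=2$ and note that $y^3z=\delta^3z+O(\delta^{7/2})$.

In case III, take $A=1+1/(1+w)\ge2-w$. This gives
$$E\ge2\delta^2-\delta^2w+(a-y)^2-K\delta^3.$$
Since $E\le5\delta^2$, constraint (16) is violated by at most $K\delta^{3/2}$. Hence $(w/b(z))^l\le\delta+|a-y|+K\delta^{3/2}$. Using $(1+\xi)^{1/l}\le1+\xi$ for $\xi\ge0$, and $\kappa=2+1/l$, we get
$$\delta^2w\le\delta^\kappa b(z)+K\delta^{\kappa-1}|a-y|+K\delta^{\kappa+1/2}.$$
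Finally, $(a-y)^2-K\delta^{\kappa-1}|a-y|\ge-K^2\delta^{2\kappa-2}$. Since $2<\kappa<3$, all the errors are $o(\delta^\kappa)$. This proves (18).

*Step 3: one wall.* Fix $j$ and $c_j$, and put
$$u_n=u\big((-1)^j,\,3\cdot10^{-j},\,\delta_n\big),\qquad\gamma_n=\frac{10^{-j}\delta_n^\kappa}{72}.$$
We show that there is an index $n_j$, independent of the other coefficients of $\varphi$, such that
$$E(x,\delta_n)+W(x)\ge E(u_n,\delta_n)+\delta_n^4+\gamma_n\tag{19}$$
for all $n\ge n_j$ and all $x\in U$ with $(-1)^jt\le\frac12$.

If $E(x,\delta_n)>5\delta_n^2$, this follows from (17). Otherwise (18) applies, and there are two possibilities.

If $z\le\frac{11}4\,10^{-j}$, then $b(3\cdot10^{-j})-b(z)\ge10^{-j}/36$. Hence
$$E(x,\delta_n)-E(u_n,\delta_n)\ge2\gamma_n-o(\delta_n^\kappa),$$
which gives (19) for large $n$.

If $z>\frac{11}4\,10^{-j}$, then $\varphi\ge c_j\psi(\frac14)>0$. So $W\ge c_j\psi(\frac14)$ in case I, and $W\ge\frac14c_j\psi(\frac14)\delta_n^2$ in cases II and III, where $\kappa>2$. In all cases $W(x)/\delta_n^\kappa\to\infty$ uniformly, while $E(x,\delta_n)-E(u_n,\delta_n)\ge-K\delta_n^\kappa$. Again (19) holds for large $n$.

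*Step 4: all the walls.* We choose $c_1,B_1,c_2,B_2,\dots$ in this order. Take $c_j\le10^{-j^2-1}$ small enough that $c_j\le20^{-j}\delta_n^4$ for every $n$ in an earlier block. Then take $B_j$ beyond $n_j$ and beyond the earlier blocks, with $\sum_{B_j}\gamma_n\ge j$. This is possible because $\sum\delta_n^\kappa=\infty$.

For $n\in B_j$, the terms of $\varphi$ with index at most $j$ vanish at $u_n$. The other terms sum to at most $\sum_{i>j}10^ic_i\le\delta_n^4$. Hence $W(u_n)\le\delta_n^4$ for large $n$. For large $n$, the point $u_n$ also lies in the neighborhood of $Q$ on which the extension leaves the data unchanged. On that neighborhood, (19) gives condition (iii) of Lemma 3. Conditions (i) and (ii) hold by construction. □

*Proof of Theorem 1.* Sufficiency in row (b) is Theorem 2. In rows (a) and (c) it is Theorem 3, applied with a finite exponent when $s=\infty$. In rows (d) and (e) it is Theorem 4.

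For necessity, each example can be lifted to a higher dimension by adding variables $\xi_k\in[-1,1]$ and the term $\|\xi\|^2$ to the objective. This preserves $H_1$, $(LI)$, the dimension of $X$, condition $(G_q)$ for $q\ge2$, and the hypotheses of Lemma 3.

Example 1 then settles rows (a) and (c), and row (b) for $s\le2$. Example 2(I) settles row (b) for $s>2$. Examples 2(II) and 2(III) settle rows (d) and (e). Each construction depends only on $(r_n)$ and the class, and Lemma 3 applies to every run. □

## 6. Conclusion

Under $H_1$–$H_3$, the condition $\sum1/r_n<\infty$ of [3] can be weakened as soon as the data are $C^s$ with $s>1$, and the whole sequence converges. Theorem 1 gives the exact extent of this improvement.

(i) For $r_n=n^\gamma$ with $\gamma>0$, convergence holds throughout a class of Theorem 1 exactly when $\gamma>1/\kappa$.

(ii) No kernel allowed by $H_2$ changes these thresholds. This covers the Euclidean kernel and the power kernels of [3, Section 5]. Adding a large redundant ball constraint to our examples makes them satisfy the coercivity hypothesis of [3, Theorem 3] as well.

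(iii) For $s>3$, both the growth condition and the bound on $\dim X$ are needed in row (c). Example 2(I) shows that the first cannot be dropped, and Example 2(II) does the same for the second.

(iv) We have not treated data that are only $C^1$ or nonsmooth, nor kernels whose domain has a boundary. We also leave open whether the exponent $2+2/q$ is optimal for values of $q$ and $d$ outside rows (d) and (e).
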